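# Signed Thinning for Off-Policy Simulation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Marginal Ratio (MR) estimator of Taufiq, Doucet, Cornish and Ton replaces the policy ratio $\rho$ by the density ratio $w(y)$ of the outcome marginals. We ask the corresponding question about sampling: how many independent outcomes of the target policy can be produced from $n$ logged datapoints? Rejection sampling yields $n/\sup\rho$. An oracle for $w$ would yield $n/\sup w$, but $w$ is unknown. We show that for smooth outcome densities the optimal number is asymptotically

$$
n\Big/\sup_y\Big(w(y)+\frac{\operatorname{Var}[\rho\mid Y=y]}{w(y)}\Big).
$$

It is attained by *signed thinning*, which runs rejection sampling with acceptance probabilities above one and pools the datapoints that share an outcome. The negative probabilities then cancel, up to an exponentially small error. The method fits no weights and no outcome model. We also determine when any method can improve on rejection sampling. For continuous outcomes the threshold is Hölder smoothness $1/2$, and for discrete outcomes it is an alphabet of order $n/\log n$. As an application, we convert an observational study into a simulated randomised trial of proportional size without strict overlap.

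## 1 Introduction

A contextual bandit log records contexts $X$, actions $A$ chosen by a behaviour policy, and the resulting outcomes $Y$. Off-policy evaluation uses the log to estimate the mean outcome of a different, target policy. Often one wants more than a mean, such as a prediction interval, a goodness-of-fit test or a rehearsal of an A/B test. All of these become available at once if the log can be turned into an independent sample of target outcomes.

The standard tool for this is rejection sampling [2–5]. Its yield is set by the largest policy ratio, however rarely that ratio occurs, and it yields nothing when the ratio is unbounded.

For estimation of the mean, Taufiq et al. [1] observed that only the shift in the marginal distribution of $Y$ needs correcting, and that this shift can be far smaller than the shift in policies. The same holds for simulation if the marginal ratio is known. In this work we ask how much of that advantage remains when the marginal ratio is unknown and every logged datapoint is counted. The answer is an explicit function of the two quantities that drive the analysis in [1], the conditional mean and the conditional variance of $\rho$ given $Y$.

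We make four contributions.

- Firstly, we introduce signed thinning and prove a finite-sample bound on the total variation distance between its entire output and an on-policy sample. For finitely many outcomes and a finite second moment of $\rho$, it produces a sample of size proportional to $n$. The existing resampling guarantee under this moment condition is $o(\sqrt n)$ [4].
- Secondly, we find the optimal conversion rate for continuous outcomes. Signed thinning is optimal above Hölder smoothness $1/2$, and rejection sampling is optimal at and below it.
- Thirdly, we prove a similar dichotomy for $K$ nearly equiprobable outcomes. If $K\log K\ll n$, the optimal sample size is Kish's effective sample size. If $K\log K\gg n$, rejection sampling cannot be improved.
- Finally, we extend the guarantee to estimated and embedding-based weights, and apply it to causal inference.

## 2 Background

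### 2.1 Setup and Notation

The log $\{(x_i,a_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from $p(x)\,\pi^b(a\mid x)\,p(y\mid x,a)$. We write $\mathbb P_b,\mathbb E_b$ for this law, and $\mathbb P_*,\mathbb E_*$ for the law with the target policy $\pi^*$ in place of $\pi^b$. The outcome marginals are $p_b(y)$ and $p_*(y)$. The outcome space $\mathcal Y$ is finite or equal to $[0,1]$. Contexts and actions are arbitrary.

**Assumption 2.1 (Support).** Both policies are known, and $\pi^b(a\mid x)>0$ whenever $\pi^*(a\mid x)>0$.

Let $\rho=\pi^*(A\mid X)/\pi^b(A\mid X)$, with observed values $\rho_i$ and essential supremum $\|\rho\|_\infty$. The marginal ratio is $w(y)=p_*(y)/p_b(y)$, and $w(y)=\mathbb E_b[\rho\mid Y=y]$ by [1, Lemma 3.1]. Our results involve the same conditional expectation taken under the target policy:

$$
m(y):=\mathbb E_*[\rho\mid Y=y]=\frac{\mathbb E_b[\rho^2\mid Y=y]}{w(y)}=w(y)+\frac{\operatorname{Var}_b[\rho\mid Y=y]}{w(y)}. \tag{1}
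$$

On the support of $p_*$ we have $w\le m\le\|\rho\|_\infty$. Also $\mathbb E_*[m(Y)]=\mathbb E_b[\rho^2]\ge1$.

**Off-policy simulation.** A *simulator* is a randomised map from the log to $\mathcal Y^N$. Its error is

$$
\mathrm{err}:=\mathrm{TV}\big(\text{law of the output},\ p_*^{\otimes N}\big),
$$

where the law includes the randomness of the log. Any test or interval designed for on-policy data keeps its level, power or coverage up to $\mathrm{err}$ when run on the output.

Fix the context law and the policies, and let $\mathcal P$ be a class of outcome models, possibly depending on $n$. A rate $\kappa$ is *achievable* if some simulators with $N=\lfloor\kappa n\rfloor$ satisfy $\sup_{\mathcal P}\mathrm{err}\to0$. The *conversion rate* $\kappa(\mathcal P)$ is the supremum of the achievable rates.

### 2.2 Existing off-policy simulation methodologies

**Rejection sampling.** Keeping datapoint $i$ with probability $\rho_i/\|\rho\|_\infty$ achieves every rate below $1/\|\rho\|_\infty$. If $w$ were known, keeping it with probability $w(y_i)/\sup w$ would achieve every rate below $1/\sup w$.

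**Importance resampling.** One can instead draw from the log with probabilities proportional to $\rho_i$. Thams et al. [4] show that tests remain valid on such a resample when $\mathbb E_b[\rho^2]<\infty$ and $N=o(\sqrt n)$, and that this restriction is necessary in their general setting.

### 2.3 Limitation of existing methodologies

Suppose that $\pi^b=\mathcal N(0,1)$, $\pi^*=\mathcal N(1,1)$, and the action barely affects the outcome. Then $w\approx1$ and $\mathbb E_b[\rho^2]=e$, so the log is highly informative about $p_*$. Yet $\rho$ is unbounded, and neither method above guarantees a positive rate. We will show that the optimal rate is about $1/e$.

## 3 Signed Thinning (ST) simulator

Let $\mathcal Y$ be finite. If datapoint $i$ is kept with probability $q_i=\alpha\rho_i$, then the number of retained copies of $y$ has generating function

$$
F_y(z)=\prod_{i:\,y_i=y}(1-q_i+q_iz)=\sum_k f_{y,k}\,z^k. \tag{2}
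$$

Our idea is to use (2) even when some $q_i$ exceed one. The coefficients still sum to one, although some of them are negative.

**Algorithm (ST).** The inputs are the log, the size $N$ and a slack $\gamma\in(0,1)$.

1. Put $\ell=(1-\gamma/3)n$, $\alpha=(1+\gamma/3)N/\ell$ and $q_i=\alpha\rho_i$. Draw $n'\sim\mathrm{Poi}(\ell)$ and use only the first $n'$ datapoints.
2. Independently for each $y$, draw $M_y=k$ with probability proportional to $\max(f_{y,k},0)$.
3. List $M_y$ copies of each $y$, shuffle the list and return its first $N$ entries.

If $n'>n$ or the list is too short, return any fixed sequence. For $\mathcal Y=[0,1]$, *binned ST* runs ST on the labels of $K$ equal bins and replaces each output label by an independent uniform point of its bin.

**Lemma 3.1.** *For a log of size $\mathrm{Poi}(\ell)$, the polynomials $F_y$ are independent, and $k\mapsto\mathbb E[f_{y,k}]$ is the Poisson distribution with mean $(1+\gamma/3)Np_*(y)$.*

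Shuffling independent Poisson counts gives an i.i.d. sample. The signed scheme is therefore exact, and the task is to show that discarding its negative part changes little.

### 3.1 Theoretical analysis

All proofs are in the appendices. In this subsection, $c$ and $C$ are positive absolute constants.

**Lemma 3.2 (Near positivity).** *Let $b\ge1$ and let finitely many $q_i\in[0,b]$ be given. Put*

$$
\sigma^2=\sum_i q_i(1-q_i),\qquad T=\sum_i q_i|1-q_i|,\qquad R=\frac{\sigma^6}{(36\,bT)^2}.
$$

*If $\sigma^2>0$ and $R\ge16$, then the negative coefficients of $\prod_i(1-q_i+q_iz)$ have total absolute value at most $e^{-R/4}$.*

**Intuition.** A datapoint with $q_i>1$ behaves like a coin of negative variance. No such coin exists, but only the sum over datapoints with the same outcome has to be realised. The condition $\sigma^2>0$ says that this sum has positive variance. It is equivalent to

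$$
\sum_i q_i<\frac{(\sum_i\rho_i)^2}{\sum_i\rho_i^2}.
$$

In words, the number of copies requested must be below the effective sample size [6, 7] of the datapoints with that outcome.

**Theorem 3.3 (Error of ST).** *Let $\mathcal Y$ be finite, let $m\le\bar m$, and let $N\le(1-\gamma)n/\bar m$. For every $B\ge2\bar m$, with $\tau(y)=\mathbb P_*(\rho>B\mid Y=y)$,*

$$
\mathrm{err}\le C\sum_{y:\,p_*(y)>0}\exp\Big(-c\,\gamma^3\frac{\bar m^2}{B^2}\,Np_*(y)\Big)+n\,\mathbb P_b(\rho>B)+\sqrt{2N\,\mathbb E_*[\tau(Y)^2]}.
$$

**Intuition.** The level $B$ appears only in the analysis. For bounded ratios the last two terms can be made zero, and the error is exponentially small. The largest ratio then affects the exponent but no longer the yield. The dimensions of the contexts and actions do not appear.

For $s\in(0,1]$, let $\|g\|_{C^s}=\sup|g|+\sup_{y\ne y'}|g(y)-g(y')|/|y-y'|^s$.

**Corollary 3.4.** *Let $0<\kappa<1/\bar m$, $N=\lfloor\kappa n\rfloor$ and $\gamma=1-\kappa\bar m$.*

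*(a) For any fixed law with finite $\mathcal Y$ and $m\le\bar m$, ST has $\mathrm{err}\to0$. Such an $\bar m$ exists exactly when $\mathbb E_b[\rho^2]<\infty$.*

*(b) Let $\mathcal Y=[0,1]$ and $s>1/2$, and let $\rho$ have finite moments of all orders. Take $K=\lceil n^\theta\rceil$ with $1/(2s)<\theta<1$. Then binned ST has $\mathrm{err}\to0$ uniformly over outcome models with $m\le\bar m$, $p_*\ge p_{\min}>0$ and $\|p_*\|_{C^s}\le L$.*

#### 3.1.1 Comparison with all other simulators

We now allow a competitor to know the context law and an arbitrarily accurate approximation $p_0$ of the outcome model.

**Theorem 3.5 (Continuous outcomes).** *Let $\mathcal Y=[0,1]$ and $s\in(0,1]$, and let $\rho$ have finite moments of all orders. Let $p_0$ be an outcome model with $\inf p_0>0$ and $\sup_{x,a}\|p_0(\cdot\mid x,a)\|_{C^s}<\infty$, and let $m_0$ be its function (1). Define*

$$
\mathcal P_\delta=\Big\{p:\ \sup_{x,a}\|p(\cdot\mid x,a)-p_0(\cdot\mid x,a)\|_{C^s}\le\delta\Big\}.
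$$

*(i) If $s>1/2$, then $\lim_{\delta\to0}\kappa(\mathcal P_\delta)=1/\max_y m_0(y)$, and binned ST attains this limit.*

*(ii) If $s\le1/2$, then $\kappa(\mathcal P_\delta)=1/\|\rho\|_\infty$ for every $\delta>0$, where $1/\infty=0$.*

**Intuition.** About the target density near $y$, a logged datapoint carries $1/m(y)$ times the information of an on-policy outcome. A simulator must be faithful at every $y$, so the worst $y$ sets the rate. ST reaches this limit without using $p_0$, so an outcome model brings no further gain. Below the smoothness threshold, the density has detectable structure at scales finer than the spacing of the data. At those scales each datapoint is alone, and there is nothing to pool.

**Theorem 3.6 (Large alphabets).** *Let $\rho$ be bounded and let $\mathcal Y=\{1,\dots,K\}$ with $2\le K=K_n\le n$. For $\delta\in(0,1)$, let $\mathcal U_\delta$ contain the outcome models with $|Kp(y\mid x,a)-1|\le\delta$ everywhere.*

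*(i) If $K\log K/n\to0$, then $\lim_{\delta\to0}\kappa(\mathcal U_\delta)=1/\mathbb E_b[\rho^2]$, and ST attains this limit.*

*(ii) If $K\log K/n\to\infty$, then $\kappa(\mathcal U_\delta)=1/\|\rho\|_\infty$. At any higher rate, the worst-case error of every simulator tends to one.*

**Intuition.** In (i), the effective sample size $n/\mathbb E_b[\rho^2]$ is the actual number of independent target draws that can be extracted. The threshold is that of the coupon collector. In (ii), a true on-policy sample misses many outcomes. At rates above $1/\|\rho\|_\infty$, missing an outcome is stronger evidence that it is rare than the log can supply.

#### 3.1.2 Weight estimation error

ST can be run with other weights in place of $\rho$.

**Proposition 3.7.** *Let $\mathcal Y$ be finite, and run ST with weights $W_i\in[0,B]$ such that the pairs $(W_i,y_i)$ are i.i.d. Put $\tilde w(y)=\mathbb E_b[W\mid Y=y]$ and $\tilde p=\tilde w\,p_b$. Suppose that $1\le\bar m\le B$, $\mathbb E_b[W^2\mid Y]\le\bar m\,\tilde w(Y)$ and $N\le(1-\gamma)n/\bar m$. Then*

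$$
\mathrm{err}\le C\sum_{y:\,\tilde p(y)>0}\exp\Big(-c\,\gamma^3\frac{\bar m^2}{B^2}N\tilde p(y)\Big)+2e^{-c\gamma^2N}+\sqrt{2N\,\mathbb E_b\Big[\big(\sqrt{\tilde w(Y)}-\sqrt{w(Y)}\big)^2\Big]}.
$$

**Intuition.** If $W$ is a policy ratio estimated on separate data, it causes bias only through its average given $Y$. The result also covers the embedding weights $W=\mathbb E_b[\rho\mid E]$ of [1, 9], where $Y$ is independent of $(X,A)$ given a representation $E$. For these, $\tilde w=w$ and $\mathbb E_b[W^2\mid Y]\le\mathbb E_b[\rho^2\mid Y]$. Knowing such weights restricts the outcome model and can raise the rate, up to the oracle value $1/\sup w$ at $E=Y$.

### 3.2 Application to causal inference

Consider an unconfounded study with a binary treatment, a known propensity score and finitely many outcome values. Take $\pi^*$ to be a fair coin and treat the pair $(A,Y)$ as the outcome. A target sample is then a randomised trial, and $\rho=1/(2\pi^b(A\mid X))$. By Corollary 3.4(a), ST simulates a trial of size $\lfloor\kappa n\rfloor$ for every

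$$
\kappa<\frac{2}{\max_{a,y}\mathbb E\big[1/\pi^b(a\mid X)\ \big|\ Y(a)=y\big]}.
$$

This bound is positive whenever both inverse propensities are integrable. Rejection sampling gives only $2\min_a\operatorname{ess\,inf}\pi^b(a\mid X)$, which is zero without strict overlap.

## 4 Related Work

Importance weights conditioned on the outcome appear in [10] and are developed for contextual bandits in [1]. Both works concern the estimation of means. Rejection sampling of logs is used in [2, 3, 5], and resampling for tests in [4]. Block and Polyanskiy [11] study the cost of one approximate draw, whereas we control the joint law of proportionally many draws. The effective sample size [6, 7] is usually justified by an approximate comparison of variances, whose weaknesses are discussed in [8].

Our minimax error is a deficiency in the sense of Le Cam [12], and the converses in Theorems 3.5(i) and 3.6(i) use the classical comparison of local information. Sample amplification [13] is the case $\rho\equiv1$. As in that work, we regenerate a sample from its counts and prove impossibility by comparing Bayes performance. Smoothness $1/2$ is also the boundary for asymptotic equivalence with white noise [14, 15]. In our problem it separates two explicit conversion rates.

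The closest technique is that of Lou, Bresler and Pananjady [16], who build reductions between location models by sampling from the positive part of a signed kernel. We use this principle with a different kernel. Extrapolating thinning beyond probability one underlies the estimator of Good and Toulmin [17]. Saddle-point proofs of positivity are known for high powers of a fixed polynomial [18], and Lemma 3.2 applies that method to unequal factors whose product is only nearly positive.

To our knowledge, the ST simulator, the rate $1/\sup m$ and the two thresholds for the optimality of rejection sampling are new.

## 5 Worked Examples

The numbers below are computed from closed forms, and we report no simulations.

**Cancellation.** A single datapoint with $q=3/2$ has negative mass $1/2$. Pooled with $j$ datapoints having $q=1/2$, it gives the polynomial $2^{-j-1}(3z-1)(1+z)^j$. The negative mass is $23/2048$ for $j=10$ and about $2.3\times10^{-4}$ for $j=30$.

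**Conversion rates.** In the first two rows of the table, logging is uniform over 100 actions. The target plays a preferred action with probability $0.1$ and otherwise plays uniformly, a policy of the form used in [1]. Outcomes are uniform on $[0,1]$ unless stated otherwise.

| Setting | Rejection, $1/\sup\rho$ | ST, $1/\sup m$ | Oracle, $1/\sup w$ |
|---|---|---|---|
| Action has no effect | 0.092 | 0.503 | 1 |
| Preferred action has outcome density $1/2+y$ | 0.092 | 0.408 | 0.953 |
| Gaussian policies of Section 2.3 | 0 | 0.368 | 1 |

## 6 Discussion

Marginalising onto the outcome increases the number of on-policy samples that a log can supply, even when the marginal ratio is unknown. By (1), the price of not knowing $w$ is the term $\operatorname{Var}_b[\rho\mid Y]/w(Y)$. The same conditional variance measures the advantage of the oracle MR estimator over inverse probability weighting in [1].

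**Limitations.** ST returns outcomes without contexts, so it cannot replay a learner that needs the full context. Our optimality results assume a known behaviour policy, and Proposition 3.7 is useful only if the error in $\tilde w$ is $o(N^{-1/2})$. For a fixed small alphabet, we prove optimality only near the uniform model of Theorem 3.6. The constants in Theorem 3.3 are not optimised.

**Future work.** We have not determined the conversion rate when $K\log K$ is proportional to $n$, or the smoothness threshold for multivariate continuous outcomes.

## Appendix A. Proofs of the guarantees for ST

We use the following standard facts.

- For a Poisson process with finite intensity $\lambda$, $\mathbb E\prod_i g(q_i)=\exp\int(g-1)\,d\lambda$.
- (Bernstein's inequality.) If $|g|\le G$ and $\int g^2d\lambda\le v$, then $\sum_i g(q_i)$ deviates from its mean by $t$ or more in a given direction with probability at most $\exp(-t^2/(2v+2Gt/3))$.
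- The affinity $\mathsf A(P,Q)=\int\sqrt{dP\,dQ}$ multiplies over products, cannot decrease under a randomised map, and is uniformly continuous in total variation. Moreover $\mathrm{TV}^2\le1-\mathsf A^2$.

**Proof of Lemma 3.1.** The datapoints with different outcomes form independent Poisson processes. Put

$$
\mu_y=\ell\alpha\,\mathbb E_b[\rho\,\mathbf 1\{Y=y\}]=(1+\gamma/3)Np_*(y).
$$

The product formula gives $\mathbb E F_y(z)=e^{\mu_y(z-1)}$. We may compare coefficients because $\sum_k|f_{y,k}|\le\prod_i(1+2q_i)$, whose mean is $e^{2\mu_y}$. ∎

**Proof of Lemma 3.2.** Write $F(z)=\sum_k f_kz^k$ for the product. Put $\Lambda=9bT$ and $u_0=\sigma^2/(4\Lambda)$. Then $R=\sigma^2u_0^2$, and $u_0\le1/(36b)$ because $\sigma^2\le T$.

*Step 1: derivatives.* For complex $|u|\le1/(4b)$, let $d_i=1+q_i(e^u-1)$. We have $|d_i-1|\le e^{1/4}-1<0.29$, so $L(u)=\sum_i\log d_i$ is analytic there, with

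$$
L''(u)=\sum_i\frac{q_i(1-q_i)e^u}{d_i^2},\qquad L'''(u)=\sum_i\frac{q_i(1-q_i)e^u(1-q_i-q_ie^u)}{d_i^3}.
$$

Hence $|L'''|\le1.29\cdot2.29\cdot0.71^{-3}\,bT\le\Lambda$. Since $L''(0)=\sigma^2$, for real $|u|\le u_0$ we get $V:=L''(u)\in[3\sigma^2/4,\,5\sigma^2/4]$.

*Step 2: inversion.* For such real $u$, set $\tilde q_i=q_ie^u/d_i$ and

$$
\varphi_u(t)=\frac{F(e^{u+\mathrm it})}{F(e^u)}=\prod_i(1-\tilde q_i+\tilde q_ie^{\mathrm it}).
$$

For every real $q$,

$$
|1-q+qe^{\mathrm it}|^2=1-2q(1-q)(1-\cos t)\le e^{-2q(1-q)(1-\cos t)}.
$$

Since $\sum_i\tilde q_i(1-\tilde q_i)=V$, it follows that $|\varphi_u(t)|\le e^{-V(1-\cos t)}\le e^{-\sigma^2t^2/7}$ on $[-\pi,\pi]$. Fourier inversion gives

$$
f_k=\frac{e^{L(u)-ku}}{2\pi}\int_{-\pi}^{\pi}\varphi_u(t)e^{-\mathrm ikt}\,dt,\qquad\text{so}\qquad |f_k|\le\sigma^{-1}e^{L(u)-ku}. \tag{3}
$$

*Step 3: the central coefficients are positive.* If $L'(-u_0)\le k\le L'(u_0)$, choose $u\in[-u_0,u_0]$ with $L'(u)=k$. For $|t|\le u_0$, Taylor's theorem gives

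$$
\varphi_u(t)e^{-\mathrm ikt}=e^{-Vt^2/2+r(t)},\qquad |r(t)|\le\Lambda|t|^3/6\le\sigma^2t^2/24.
$$

On this range the integrand therefore differs from $e^{-Vt^2/2}$ by at most $\frac16\Lambda|t|^3e^{-\sigma^2t^2/3}$. This bound integrates to at most $3/(8\sigma\sqrt R)$.

For $|t|>u_0$, both the integrand and $e^{-Vt^2/2}$ are bounded in modulus by $e^{-\sigma^2t^2/7}$. Their tails together contribute at most $14e^{-R/7}/(\sigma\sqrt R)$.

When $R\ge16$, these errors total less than $1/\sigma$, whereas $\int_{\mathbb R}e^{-Vt^2/2}dt>2/\sigma$. Thus $f_k>0$.

*Step 4: the other coefficients are small.* At $u=\pm u_0$,

$$
L(u)-uL'(u)=-\int_0^u vL''(v)\,dv\le-3R/8.
$$

Apply (3) with $u=u_0$ for $k>L'(u_0)$, and with $u=-u_0$ for $k<L'(-u_0)$. Summing two geometric series bounds the total of these $|f_k|$ by

$$
\frac{2e^{-3R/8}}{\sigma(1-e^{-u_0})}\le\frac{4e^{-3R/8}}{\sqrt R}\le e^{-R/4}.\qquad∎
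$$

We next average over the data. This needs care, because the coefficients can be exponentially large when $\sigma^2<0$.

**Lemma A.1.** *Let $b\ge1$ and $\gamma\in(0,1)$. Let the $q_i$ form a Poisson process on $[0,b]$ with finite intensity $\lambda$, where $\int q\,d\lambda=\mu$ and $\int q^2d\lambda\le(1-\gamma)\mu$. Draw $M$ from the normalised positive part of the coefficients $f$ of $F(z)=\prod_i(1-q_i+q_iz)$. Then*

$$
\mathrm{TV}(M,\mathrm{Poi}(\mu))\le Ce^{-c\gamma^3\mu/b^2}.
$$

**Proof.** Put $\bar R=\gamma^3\mu/b^2$. We may assume that $\bar R$ exceeds a large absolute constant, so that $\mu\ge1$.

Let $\nu$ be the negative mass of $f$. The normalised positive part is at $\ell^1$ distance $2\nu$ from $f$, and $\mathbb Ef=\mathrm{Poi}(\mu)$ as in Lemma 3.1. The required distance is therefore at most $\mathbb E\nu$.

Let $\mathcal G=\{\sigma^2\ge\gamma\mu/2,\ T\le3\mu\}$. We have $\mathbb E\sigma^2\ge\gamma\mu$ and $\mathbb ET\le2\mu$. The summands of both sums are bounded by $b^2$, and $\int q^2(1-q)^2d\lambda\le b^2\mu$. Bernstein's inequality gives

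$$
\mathbb P(\mathcal G^c)\le2e^{-\bar R/(10\gamma)}.
$$

On $\mathcal G$ we have $R\ge c\bar R$, so Lemma 3.2 gives $\nu\le e^{-c\bar R/4}$.

To handle $\mathcal G^c$, we bound the second moment of $\|f\|_1$. By the product formula,

$$
\mathbb E|F(z)|^2=\exp\Big(2\mu\operatorname{Re}(z-1)+|z-1|^2\!\int q^2d\lambda\Big)\le\exp\big(\mu(|z|^2-1)-\gamma\mu|z-1|^2\big).
$$

Take $z=e^{u+\mathrm it}$ with $u=\pm\mu^{-1/2}$, so that $|z-1|^2\ge ct^2$ on $[-\pi,\pi]$. Parseval's identity yields

$$
\mathbb E\sum_kf_k^2e^{2u(k-\mu)}\le e^{\mu(e^{2u}-1-2u)}\,\frac{C}{\sqrt{\gamma\mu}}\le\frac{C'}{\sqrt{\gamma\mu}}.
$$

Add the bounds for the two signs of $u$. Since $\sum_ke^{-2|k-\mu|/\sqrt\mu}\le C\sqrt\mu$, Cauchy–Schwarz gives $\mathbb E\|f\|_1^2\le C\gamma^{-1/2}$. A second application gives

$$
\mathbb E[\nu\mathbf 1_{\mathcal G^c}]\le C\gamma^{-1/4}e^{-\bar R/(20\gamma)}\le C'e^{-\bar R/40},
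$$

because $\gamma^{-1/4}e^{-1/(40\gamma)}$ is bounded. ∎

**Proof of Proposition 3.7.** The hypotheses give $N\le n$ and

$$
\alpha\bar m\le\frac{(1-\gamma)(1+\gamma/3)}{1-\gamma/3}\le1-\gamma/3.
$$

Extend the log to an infinite i.i.d. sequence and allow $n'>n$. This changes the output with probability at most $e^{-c\gamma^2N}$, and it makes the $M_y$ independent.

The values $q_i=\alpha W_i$ with outcome $y$ form a Poisson process on $[0,B/\bar m]$. Its intensity has first moment $\tilde\mu_y=\ell\alpha\,\tilde p(y)\ge N\tilde p(y)$ and second moment at most $\alpha\bar m\tilde\mu_y$. Lemma A.1 with slack $\gamma/3$ lets us replace the $M_y$ by independent $\mathrm{Poi}(\tilde\mu_y)$ variables, at the cost of the first term. Outcomes with $\tilde\mu_y=0$ have $M_y=0$ and cost nothing.

The affinity between these counts and independent $\mathrm{Poi}(\mu_y)$ counts is $\exp(-\frac12\sum_y(\sqrt{\tilde\mu_y}-\sqrt{\mu_y})^2)$. Since $\ell\alpha\le2N$, this second replacement costs at most the last term.

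Given its length, the shuffled list is now i.i.d. from $p_*$. The length is $\mathrm{Poi}((1+\gamma/3)N)$, which is below $N$ with probability at most $e^{-c\gamma^2N}$. ∎

**Proof of Theorem 3.3.** Let $W=\rho\,\mathbf 1\{\rho\le B\}$. The runs of ST with weights $\rho$ and $W$ agree except with probability $n\mathbb P_b(\rho>B)$. We have $\tilde w=(1-\tau)w$, and $\tau\le1/2$ by Markov's inequality. Furthermore,

$$
\frac{\mathbb E_b[W^2\mid Y=y]}{\tilde w(y)}=\mathbb E_*[\rho\mid Y=y,\ \rho\le B]\le\bar m,\qquad(\sqrt{\tilde w}-\sqrt w)^2\le w\tau^2.
$$

Apply Proposition 3.7, and absorb its middle term into the sum. ∎

**Proof of Corollary 3.4.** (a) Take $B=\epsilon\sqrt n$ for a fixed $\epsilon>0$. Then

$$
n\mathbb P_b(\rho>B)\le\epsilon^{-2}\,\mathbb E_b[\rho^2\mathbf 1\{\rho>B\}]\to0,\qquad N\tau(y)^2\le\epsilon^{-2}\,\mathbb E_*[\rho\mathbf 1\{\rho>B\}\mid Y=y]^2\to0.
$$

So $\limsup\mathrm{err}\le C\sum_y\exp(-c\gamma^3\bar m^2\kappa\,p_*(y)/\epsilon^2)$, where the sum is over the support of $p_*$. Let $\epsilon\to0$. The last claim follows from $\mathbb E_*[m(Y)]=\mathbb E_b[\rho^2]$.

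(b) For the bin labels, the function (1) is an average of $m$, so it is at most $\bar m$. Each bin has target mass at least $p_{\min}/K$. Apply Theorem 3.3 with $B=n^{(1-\theta)/4}$.

The first term is at most $CK\exp(-c'n^{(1-\theta)/2})$ for some $c'>0$. The other two terms vanish in the limit, because $\tau\le K\mathbb P_*(\rho>B)/p_{\min}$ and both tail probabilities of $\rho$ decay faster than any power of $n$.

It remains to compare $p_*$ with its bin average $\bar p$:

$$
\mathrm{TV}(\bar p^{\otimes N},p_*^{\otimes N})^2\le N\int(\sqrt{\bar p}-\sqrt{p_*})^2\le\frac{NL^2K^{-2s}}{p_{\min}}\to0.\qquad∎
$$

## Appendix B. Proofs of optimality

Constants in this appendix may depend on the fixed problem, but not on $n$.

### B.1 The information limit

Consider two outcome models. Suppose that the likelihood ratio of one logged datapoint is $1+v/\sqrt n$, and that of one target outcome is $1+v'/\sqrt n$. Suppose also that $v$ and $v'$ are uniformly bounded, with second moments $I$ and $J>0$ under the first model.

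Expanding the square root shows that the two logs have affinity tending to $e^{-I/8}$. Likewise, the two target samples of size $\lfloor\kappa n\rfloor$ have affinity tending to $e^{-\kappa J/8}$. A simulator cannot decrease affinity, so any rate achievable for both models satisfies

$$
\kappa\le I/J. \tag{4}
$$

**Proof of Theorem 3.5(i).** For any outcome model,

$$
m(y)=\frac{\mathbb E_b[\rho^2\,p(y\mid X,A)]}{\mathbb E_b[\rho\,p(y\mid X,A)]}. \tag{5}
$$

Thus $m_0$ is continuous, and $m\le(1+O(\delta))\,m_0$ on $\mathcal P_\delta$. For small $\delta$, the densities $p_*$ are uniformly bounded below and bounded in $C^s$. Corollary 3.4(b) gives achievability.

For the converse, let $y_0$ maximise $m_0$. Take a smooth $\psi$ on $[0,1]$, supported within distance $h$ of $y_0$, with $\int\psi=0$ and $\int\psi^2=1$. Put $g(x,a)=\min(\rho,B)\,p_0(y_0\mid x,a)$. The model $p_0+n^{-1/2}g\psi$ lies in $\mathcal P_\delta$ for large $n$.

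Let $p_{*,0}$ be the target marginal of $p_0$. Then (4) holds with

$$
I=\mathbb E_b\Big[g^2\int\frac{\psi(y)^2}{p_0(y\mid X,A)}\,dy\Big],\qquad J=\mathbb E_b[\rho g]^2\int\frac{\psi(y)^2}{p_{*,0}(y)}\,dy.
$$

Letting $h\to0$ and then $B\to\infty$ gives

$$
\frac IJ\to\frac{p_{*,0}(y_0)}{\mathbb E_b[\rho^2\,p_0(y_0\mid X,A)]}=\frac1{m_0(y_0)}.\qquad∎
$$

**Proof of Theorem 3.6(i).** On $\mathcal U_\delta$ we have $p_*\ge(1-\delta)/K$, and (5) gives $m\le\bar m:=\frac{1+\delta}{1-\delta}\mathbb E_b[\rho^2]$. At any rate below $1/\bar m$, Theorem 3.3 with $B=2\max(\bar m,\|\rho\|_\infty)$ bounds the error by $CKe^{-cn/K}$, which tends to zero.

For the converse, take $\psi$ with $|\psi|\le2$ that has mean zero and variance one under the uniform law. Compare the models $1/K$ and $(1+n^{-1/2}\rho\,\psi(y))/K$. Then (4) holds with $I=\mathbb E_b[\rho^2]$ and $J=I^2$. ∎

### B.2 Optimality of rejection sampling

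Rejection sampling gives achievability in both remaining statements. For the converses, fix $\kappa>1/\|\rho\|_\infty$ and put

$$
H=\{(x,a):\rho>1/\kappa\},\qquad\eta=\mathbb P_b(H)>0,\qquad\eta_*=\mathbb P_*(H).
$$

Then $\kappa\eta_*>\eta$.

In each proof we draw a random outcome model $p_\xi$ and compare two joint laws of $(\xi,Y')$. Under the *simulated* law, $Y'$ is the output of the simulator. Under the *ideal* law, $Y'$ is a true target sample of size $N$. The total variation distance between these laws is at most the worst-case error.

**Proof of Theorem 3.5(ii).** Take a nonzero smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$. Let $K=Dn$ for a large fixed integer $D$, and put $\psi_j(y)=\psi(Ky-j+1)$ and $\epsilon=\epsilon_0K^{-1/2}$. With independent uniform signs $\xi_j$, define

$$
p_\xi(y\mid x,a)=p_0(y\mid x,a)+\epsilon\,\mathbf 1_H(x,a)\sum_{j=1}^K\xi_j\psi_j(y).
$$

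The perturbation has $C^s$ norm at most $C\epsilon K^s\le C\epsilon_0$. Hence $p_\xi\in\mathcal P_\delta$ for small $\epsilon_0$ and large $n$.

If the $j$th of the $K$ equal bins contains exactly one output $Y'_i$, let $\zeta_j=\operatorname{sign}\psi_j(Y'_i)$. Otherwise let $\zeta_j=0$. Put $U=\sum_j\xi_j\zeta_j$.

*Simulated law.* Let $j(i)$ be the bin of $y_i$. The likelihood ratio of the log relative to $p_0$ is $\prod_i(1+\xi_{j(i)}v_i)$, where

$$
v_i=\frac{\epsilon\,\mathbf 1_H(x_i,a_i)\,\psi_{j(i)}(y_i)}{p_0(y_i\mid x_i,a_i)}.
$$

Given the log, the signs are therefore independent. By subadditivity of $\tanh$ on $[0,\infty)$, the posterior mean of $\xi_j$ has absolute value

$$
\Big|\tanh\sum_{i:\,j(i)=j}\operatorname{artanh}v_i\Big|\le\sum_{i:\,j(i)=j}|v_i|.
$$

Conditioning also on the output does not change this posterior. Given the log and the output, $U$ thus has variance at most $N$, and its mean is bounded in absolute value by $\sum_i|v_i|\le C\epsilon n$. Averaged over $\xi$, each datapoint follows $p_0$, so $\mathbb E|v_i|=\epsilon\eta\|\psi\|_1$. Consequently,

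$$
\mathbb E_{\rm sim}U\le n\eta\,\epsilon\|\psi\|_1,\qquad\mathbb E_{\rm sim}U^2=O(n).
$$

*Ideal law.* The target density is $p_{*,0}+\epsilon\eta_*\sum_j\xi_j\psi_j$. The same posterior argument, applied to $Y'$ in place of the log, gives $\mathbb E_{\rm id}U^2=O(n)$.

Bin $j$ has target mass $t_j\le(\sup p_0)/K$, which does not depend on $\xi$. Therefore

$$
\mathbb E_{\rm id}U=\sum_jN(1-t_j)^{N-1}\,\frac{\epsilon\eta_*\|\psi\|_1}{K}\ge N\eta_*\,\epsilon\|\psi\|_1\Big(1-\frac{\kappa\sup p_0}{D}\Big).
$$

*Conclusion.* Choose $D$ so that $\kappa\eta_*(1-\kappa\sup p_0/D)>\eta$. The two means then differ by at least $c\sqrt n$ for large $n$. By Cauchy–Schwarz,

$$
(\mathbb E_{\rm id}U-\mathbb E_{\rm sim}U)^2\le2\,\mathrm{TV}\cdot\big(\mathbb E_{\rm id}U^2+\mathbb E_{\rm sim}U^2\big).
$$

So the total variation distance stays bounded away from zero. ∎

**Proof of Theorem 3.6(ii).** Here $K\to\infty$ and $1\le n/K=o(\log K)$. Choose $\epsilon\in(0,\delta]$ with $\kappa\eta_*>(1+\epsilon)^2\eta$. Let the $\xi_y\in\{0,1\}$ be independent fair bits, and put $Z=1+\epsilon K^{-1}\sum_y\xi_y$. Let $p_\xi$ be uniform off $H$, and let

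$$
p_\xi(y\mid x,a)=\frac{1+\epsilon\xi_y}{KZ}\qquad\text{for }(x,a)\in H.
$$

Then $p_\xi\in\mathcal U_\delta$.

Put $\beta=(1+\epsilon)n\eta/K$ and $\Delta=\epsilon\beta$. For $r\in\{0,1\}$, let $D_r$ count the outcomes $y$ that have $\xi_y=r$ and are absent from $Y'$. Define

$$
U=D_1-e^{-\Delta}D_0.
$$

*Simulated law.* Given $\xi$, draw independent counts $C_y\sim\mathrm{Poi}(\beta(1+\epsilon\xi_y))$. A log can be generated from these counts without further access to $\xi$. Draw the contexts and actions, give uniform outcomes to the datapoints off $H$, and fill in the outcomes on $H$ from the shuffled counts.

This fails only if the total count is below the number of datapoints in $H$. The former is Poisson with mean at least $(1+\epsilon)n\eta$ and the latter is $\mathrm{Bin}(n,\eta)$, so failure has probability $o(1)$. Up to an error $o(1)$, the output is thus a randomised function of the counts.

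Given the counts and the output, the bits are independent, and the odds of $\xi_y=1$ are

$$
e^{-\Delta}(1+\epsilon)^{C_y}\ge e^{-\Delta}.
$$

Each absent outcome therefore contributes to $U$ a term with nonnegative mean and variance at most one. Chebyshev's inequality gives

$$
\mathbb P_{\rm sim}(U\le-K^{3/4})\le K^{-1/2}+o(1).
$$

*Ideal law.* Condition on a $\xi$ with $|\sum_y\xi_y-K/2|\le K^{2/3}$, which holds with probability tending to one. Let $t_r\le2/K$ be the target probability of an outcome with $\xi_y=r$. Since $Nt_r^2\to0$ and $Nt_r=o(\log K)$,

$$
\mathbb ED_r=\big(\tfrac12+o(1)\big)Ke^{-Nt_r}=K^{1-o(1)}.
$$

The absence indicators are negatively correlated, because $1-2t_r\le(1-t_r)^2$. Hence $\operatorname{Var}D_r\le\mathbb ED_r$, and $D_r/\mathbb ED_r\to1$ in probability. Moreover, for large $n$,

$$
N(t_1-t_0)-\Delta=\frac{N\eta_*\epsilon}{KZ}-\Delta\ge\frac{\epsilon n}{K}\Big(\frac{\kappa\eta_*}{1+\epsilon}-(1+\epsilon)\eta-o(1)\Big)\ge c>0.
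$$

With probability tending to one, we therefore have $D_1\le e^{-\Delta-c/2}D_0$. Since $\Delta=o(\log K)$, it follows that

$$
U\le-(1-e^{-c/2})\,e^{-\Delta}D_0=-K^{1-o(1)}.
$$

The event $\{U\le-K^{3/4}\}$ thus has ideal probability tending to one and simulated probability tending to zero. The worst-case error tends to one. ∎
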